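# The Number of Sparse Signals Which a Robust Signal Subspace Method Can Separate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the group SLOPE signal subspace estimator of Bassett and Oh when an $m$ element array receives many signals, each active in a small proportion of the observations. The estimator is nonconvex, and its authors suggested using different initial values to extract different signals. We determine how many signals can be extracted in this way. For independent Gaussian array response vectors and equal powers, the answer is asymptotically
$$m\,\big((1+\gamma)^{1/3}-1\big)^3/\gamma,$$
where $\gamma$ is the signal to interference-plus-noise ratio in one channel. Below this number every signal has its own local minimizer, whose accuracy we compute. Above it no critical point is correlated with any signal. The number is less than $m$ at every noise level, and no penalty vector with entries bounded away from zero increases it. We also find the smaller threshold at which the global minimizer loses the signals, and show that a logarithmic loss separates more than $m$ of them.

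## I. Introduction

Sensor arrays often receive many intermittent signals, such as sonar pings, radar pulses, or data packets. Each is a signal of interest to one user and impulsive interference to the others. The sample covariance matrix describes only the span of their array response vectors. A robust subspace estimator can do more, because it can fit one signal and treat the rest as contamination.

Bassett and Oh [1] proposed such an estimator. It adds an interference term to least-squares subspace fitting and penalizes that term with the group SLOPE norm [2], [3]. They remark that the nonconvexity of the problem can be useful: if two sparse signals are present, different initial values can lead their algorithm to either one. They do not analyze this. We ask how far it extends. *How many sparse signals can an array receive before they stop appearing among the local minimizers of the objective?*

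The closest earlier work concerns robust subspace recovery. Lerman and Zhang [4] consider a fixed number of subspaces. They give conditions for local minimality, and prove global recovery of a subspace which outweighs all the others combined. Maunu, Zhang, and Lerman [5] give sufficient conditions for a benign landscape near one subspace. For quartic objectives with many components, [6] and [7] give sufficient conditions up to constant or logarithmic factors. SLOPE penalties on outliers are also studied in regression [8], [9], where the problem is convex. To our knowledge, no exact threshold for the number of recoverable signals is known for a robust subspace objective. We prove matching upper and lower bounds, with noise and with signals which overlap in time.

Our question resembles the storage capacity problem for associative memories. Separate thresholds for local and global minimizers were predicted there by the nonrigorous replica method [10], [11], and energy barriers were used to prove lower bounds [12]. Our proofs use spiked random matrices [13] and their tridiagonal description [14]. The main difficulty is that the spikes depend on the unknown critical point, so the analysis must be uniform over the sphere. The thresholds are properties of the estimator: clustering methods can separate more sparse signals than there are sensors [15].

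The remainder of this section gives the model, the estimator, and a summary of the results. Section II records the properties of the algorithm that we need. Section III states the thresholds, Section IV evaluates them, and Section V concludes. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\llbracket\Delta\rrbracket$ for the vector of column norms of $\Delta$. The SLOPE norm is $\|c\|_{\sharp,\lambda}=\sum_i\lambda_{(i)}|c|_{(i)}$, with order statistics in nondecreasing order. A matrix is $o(1)$ if its operator norm tends to zero. Limits are taken as $m\to\infty$ and hold almost surely, with the Gaussian variables drawn from fixed infinite arrays.

### A. Signal Model

We observe $n$ samples of $K$ narrowband signals,
$$X=AS+E. \tag{1}$$
The matrices $A\in\mathbb C^{m\times K}$ and $E\in\mathbb C^{m\times n}$ are independent, with independent $CN(0,1/m)$ and $CN(0,\sigma^2/m)$ entries. This is the usual rich scattering model for array responses. The columns of $X,A,E$ are $x_i,a_k,e_i$.

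The matrix $S$ is deterministic, and $I_k=\{i:S_{ki}\ne0\}$ is the set of times at which signal $k$ is active. Fix $\sigma>0$ and an integer $N\ge1$, and put $L=Nn/K$. We assume the following.

1. Each column of $S$ has exactly $N$ nonzero entries, all of modulus one.
2. $SS^*/L=\mathrm I+o(1)$ and $\max_{k\ne l}|I_k\cap I_l|=o(L)$.
3. $K/m\to\alpha\in(0,\infty)$, $L\to\infty$, and $\log n=o(m)$.

The second condition holds exactly when $N=1$ and the signals share time equally. Each signal is active in a vanishing proportion of the observations. While it is active, its signal to interference-plus-noise ratio in one channel is
$$\gamma=\frac1{N-1+\sigma^2}.$$

### B. The Group SLOPE Estimator

To extract one signal, the estimator of [1] fits a line spanned by a unit vector $u$:
$$\min_u\Phi(u),\qquad \Phi(u)=\min_\Delta\ \tfrac12\|(\mathrm I-uu^*)(X-\Delta)\|_F^2+\|\llbracket\Delta\rrbracket\|_{\sharp,\lambda}. \tag{2}$$
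The factor $\frac12$ makes the update of $\Delta$ the proximal step used in [1].

We call $\lambda$ *calibrated* if it is chosen as in [1, Corollary 1] for a fixed false discovery level $q\in(0,1)$. That is, $2m\lambda_{(n-j+1)}^2/\sigma^2$ is the upper $qj/n$ quantile of $\chi^2_{2(m-1)}$. Chernoff's bound and $\log n=o(m)$ then give
$$\max_i|\lambda_i-\sigma|\to0. \tag{3}$$
We measure how well $u$ estimates signal $k$ by the *overlap* $y_k(u)=|a_k^*u|^2$. Asymptotically, this is the squared cosine of the angle between the two lines.

### C. Summary of Main Results

Define
$$\alpha_c=\frac{\big((1+\gamma)^{1/3}-1\big)^3}{\gamma},\qquad \alpha_g=\frac{16\sin^6(\vartheta/3)}{\sin^2\vartheta},\quad \vartheta=\arctan\sqrt\gamma. \tag{4}$$

**Contribution 1** (Capacity). With calibrated $\lambda$, each signal has its own local minimizer if $\alpha<\alpha_c$. If $\alpha>\alpha_c$, no critical point is correlated with any signal. Retuning $\lambda$ within the class bounded away from zero cannot raise the threshold for local minimizers.

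**Contribution 2** (Computation). The global minimizer estimates a signal if $\alpha<\alpha_g$, and is uninformative if $\alpha>\alpha_g$. Suitable initial values lead the algorithm of [1] to every signal up to $\alpha_c$. Its default initial value leads to none, for any $\alpha>0$.

## II. Computation

Let $r_i=\|(\mathrm I-uu^*)x_i\|$. By [1, Theorem 1], $\Phi(u)=\phi(r)$, where
$$\phi(r)=\min_c\ \tfrac12\|r-c\|^2+\|c\|_{\sharp,\lambda}$$
is the sorted Huber loss of [9]. As a Moreau envelope, $\phi$ is convex with a 1-Lipschitz gradient. Put $\psi=\nabla\phi(r)$ and $w_i=\psi_i/r_i$, with $w_i=1$ if $r_i=0$.

The minimizing $\Delta$ in (2) has columns $(1-w_i)(\mathrm I-uu^*)x_i$. One iteration of [1, Algorithm 1], which we call AltMin, computes this $\Delta$ and replaces $u$ by a leading left singular vector $u^+$ of $X-\Delta$.

**Lemma 1.** *Let $\lambda_{(1)}>0$.*

*(a) We have $\min(r_i,\lambda_{(1)})\le\psi_i\le\min(r_i,\lambda_{(n)})$. If $r_i\le r_j$, then $0\le\psi_j-\psi_i\le r_j-r_i$.*

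*(b) The function $\Phi$ is continuously differentiable on the unit sphere. A point $u$ is critical if and only if it is an eigenvector of $\sum_iw_ix_ix_i^*$.*

*(c) Up to a phase, $u^+$ is joined to $u$ by an arc on which $\Phi\le\Phi(u)$. Every limit point of AltMin is critical.*

The last assertion is a form of [1, Theorem 3]. The arc in (c) shows that AltMin cannot jump over a barrier in the objective, however long its steps are.

## III. Statistical Performance

For $y\in[0,1]$, define
$$\beta(y)=\sqrt{\frac{1+\gamma}{1+\gamma(1-y)}},\qquad F(y)=(1-y)\big(\beta(y)-1\big)^2. \tag{5}$$
Informally, if $u$ has overlap $y$ with one signal, the observations containing that signal receive $\beta(y)$ times the weight of the others. The weighted covariance in Lemma 1(b) is then a spiked matrix, whose leading eigenvector has overlap $1-\alpha/(\beta(y)-1)^2$. Equating this with $y$ gives $F(y)=\alpha$.

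In terms of $\zeta=\sqrt{1-y}$, the function $\sqrt F$ vanishes at $0$ and $1$ and has the strictly decreasing derivative $\sqrt{1+\gamma}\,(1+\gamma\zeta^2)^{-3/2}-1$. Hence $F$ is unimodal. With $\Omega=(1+\gamma)^{1/3}$, its maximizer and maximum are
$$y_*=1-\frac1{1+\Omega+\Omega^2}>\frac23,\qquad F(y_*)=\frac{(\Omega-1)^2}{1+\Omega+\Omega^2}=\alpha_c<1.$$
For $\alpha<\alpha_c$, the equation $F(y)=\alpha$ has two roots $y_-<y_*<y_+$.

**Theorem 1.** *Let $\lambda$ be calibrated.*

*(a) If $\alpha<\alpha_c$, then for all large $m$ there are local minimizers $u_1,\dots,u_K$ of $\Phi$ with*
$$\max_k|y_k(u_k)-y_+|\to0,\qquad \max_{k\neq l}y_l(u_k)\to0. \tag{6}$$

*(b) If $\alpha>\alpha_c$, then $\max_ky_k(u)\to0$ uniformly over all critical points $u$ of $\Phi$.*

The transition is discontinuous, since the overlap exceeds $2/3$ all the way up to the threshold. The threshold does not depend on $q$, and taking more observations does not change it. The next result shows that a different sorted penalty does not help either.

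**Theorem 2.** *Let $\lambda$ be any penalty vector, possibly depending on the data, with $\lambda_{(1)}\ge\lambda_0$ for a constant $\lambda_0>0$. Uniformly over the local minimizers $u$ of $\Phi$,*
$$\max_ky_k(u)\le\begin{cases}y_++o(1),&\alpha<\alpha_c,\\ o(1),&\alpha>\alpha_c.\end{cases}$$

Thus the calibrated penalty is optimal in this class, both in the number of signals and in the accuracy of each estimate. We turn next to global minimizers.

**Theorem 3.** *Let $\lambda$ be calibrated and let $u$ be a global minimizer of $\Phi$. If $\alpha<\alpha_g$, its largest overlap tends to $y_+$ and its second largest tends to zero. If $\alpha>\alpha_g$, its largest overlap tends to zero.*

For $\alpha_g<\alpha<\alpha_c$, solving (2) exactly loses signals which a local method can retain. What AltMin finds depends on where it starts.

**Theorem 4.** *Let $\lambda$ be calibrated.*

*(a) If $\alpha<\alpha_c$, then for all large $m$ there are nonempty open sets $B_1,\dots,B_K$ of unit vectors such that (6) holds uniformly over the limit points $u_k$ of AltMin started in $B_k$.*

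*(b) Let $N=1$ and $\alpha<1$. For every sufficiently large fixed $\gamma$, (6) holds uniformly over the limit points $u_k$ of AltMin started at any $x_i/\|x_i\|$ with $i\in I_k$.*

*(c) For every $\alpha>0$, if AltMin is started at $\Delta=0$, then $\max_ky_k(u)\to0$ uniformly over all of its iterates.*

The bound $\alpha_c<1$ comes from convexity of the penalty, which makes $\psi_i$ nondecreasing in $r_i$. Nonconvex penalties are known to be more robust in regression [16]. Here a nonconvex loss changes the capacity.

**Corollary 1.** *Replace $\Phi$ by $\sum_i\ell(r_i)$, where $\ell(r)=r^2/2$ for $r\le\sigma$ and $\ell(r)=\sigma^2/2+\sigma^2\log(r/\sigma)$ otherwise. Then Theorem 1 holds with $\beta^2$ in place of $\beta$ in the definition of $F$, and with threshold $\alpha_{\log}=\max_yF(y)$. For $\gamma\ge1$,*
$$\frac{(\gamma-1)^2}{4\gamma}\le\alpha_{\log}\le\frac\gamma4.$$
*In particular, $\alpha_{\log}>1$ when $\gamma\ge6$.*

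## IV. Numerical Values

Table I evaluates the formulas above. Its entries are not simulations.

| $\gamma$ | $\alpha_g$ | $\alpha_c$ | $y_*$ |
|---|---|---|---|
| 1 | 0.010 | 0.018 | 0.740 |
| 2 | 0.023 | 0.043 | 0.779 |
| 10 | 0.083 | 0.183 | 0.878 |
| 100 | 0.176 | 0.489 | 0.963 |
| 1000 | 0.224 | 0.730 | 0.991 |
| $\to\infty$ | 1/4 | 1 | 1 |

*Table I. Signals per sensor at the two thresholds, and the overlap at capacity.*

The approach to one signal per sensor is slow, since $1-\alpha_c\sim3\gamma^{-1/3}$. Simultaneous activity is costly. If $N\ge2$, then $\gamma<1$ at every noise level, so more than 56 sensors are needed per signal.

The experiments of [1] use $m=50$ and a signal to noise ratio of 2, for which $\alpha_cm\approx2.2$ when $N=1$. This figure is only indicative, because our results are asymptotic and those experiments use a uniform linear array.

## V. Conclusion

The local minimizers of the group SLOPE subspace objective separate a number of sparse signals proportional to the size of the array. We have found the constant exactly, shown that the calibrated penalty attains it, and described the global minimizer and the behavior of AltMin. The analysis covers one-dimensional fits, equal powers, and Gaussian array responses. The threshold for uniform linear arrays, where nearby directions are strongly correlated, remains open. So does the exact range in which a single observation suffices as an initial value.

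## Supplementary Material

Throughout, $\rho=N+\sigma^2=1+1/\gamma$, $\kappa=\sigma^2\alpha/N$, and $\xi_i=|u^*x_i|^2$. Constants $C$ do not depend on $m$ or $u$.

### A. Proof of Lemma 1

(a) Both $\phi$ and
$$\tfrac12\|r\|^2-\phi(r)=\max_c\big\{\langle r,c\rangle-\tfrac12\|c\|^2-\|c\|_{\sharp,\lambda}\big\}$$
are convex and invariant under permutations and sign changes. Apply monotonicity of their gradients to $r$ and its image under a transposition or a sign change. This gives the second assertion and $0\le\psi_i\le r_i$.

Next, $\psi$ is a subgradient of the SLOPE norm at $c=r-\psi$. That norm increases in $|c_i|$ at a rate between $\lambda_{(1)}$ and $\lambda_{(n)}$. Hence $\psi_i\le\lambda_{(n)}$ always, and $\psi_i\ge\lambda_{(1)}$ whenever $\psi_i<r_i$.

(b) By (a), $w_i=1$ for $r_i\le\lambda_{(1)}$, so $w_i$ is continuous. As a function of the variables $r_i^2=\|x_i\|^2-\xi_i$, the loss $\phi$ has partial derivatives $w_i/2$. The gradient of $\Phi$ on the sphere is therefore $-(\mathrm I-uu^*)\sum_iw_ix_ix_i^*u$.

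(c) Let $Q(u)=(X-\Delta)(X-\Delta)^*$, with $\Delta$ optimal at $u$. Using this $\Delta$ at another unit vector $v$ gives
$$\Phi(v)\le\Phi(u)-\tfrac12\big(v^*Q(u)v-u^*Q(u)u\big).$$
Choose the phase of $u^+$ so that $u=u^+\cos\theta+v'\sin\theta$, with $v'\perp u^+$ a unit vector and $0\le\theta\le\pi/2$. Since $u^+$ is a leading eigenvector of $Q(u)$, the Rayleigh quotient does not decrease as $\theta$ decreases to zero. This gives the arc.

The decrements of $\Phi$ along the iterations tend to zero. By the displayed inequality and continuity of $Q$, a limit point $u$ is a leading eigenvector of $Q(u)$. Thus $0=(\mathrm I-uu^*)Q(u)u=(\mathrm I-uu^*)\sum_iw_ix_ix_i^*u$. ∎

### B. Random Matrix Estimates

We use standard Gaussian concentration and singular value bounds [18], together with two published results.

First, $\|A\|\to1+\sqrt\alpha$, and the spectral distribution of $AA^*$ converges to the Marchenko–Pastur law $\mu$, whose Cauchy transform $g$ satisfies $z=1/g+\alpha/(1-g)$ [17].

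Second, let $T$ be a fixed nonempty finite set and $b>1+\sqrt\alpha$. Then the largest eigenvalue of $AA^*+(b-1)\sum_{k\in T}a_ka_k^*$ converges to
$$Z(b)=b+\alpha+\frac{\alpha}{b-1} \tag{7}$$
by [13]. This matrix has the same nonzero eigenvalues as a spiked sample covariance matrix of dimension $K$ with $m$ samples.

With $s=g/(1-g)$ we have $1/g=z-\alpha-\alpha s$ and $1/s=z-1-\alpha-\alpha s$. This continued fraction shows that the orthonormal polynomials of $\mu$ satisfy $p_0=1$ and
$$xp_0=\alpha p_0+\sqrt\alpha\,p_1,\qquad xp_j=\sqrt\alpha\,p_{j-1}+(1+\alpha)p_j+\sqrt\alpha\,p_{j+1}\quad(j\ge1). \tag{8}$$
Put $W_k=AA^*-a_ka_k^*$ and $v_{k,j}=p_j(W_k)a_k$.

**Lemma 2.** *(a) Uniformly in the indices, $a_k^*a_l=\delta_{kl}+o(1)$, $e_i^*e_j=\sigma^2\delta_{ij}+o(1)$, $a_k^*e_i=o(1)$, and $\|x_i\|^2=\rho+o(1)$. Moreover, $XX^*/L=AA^*+\kappa\mathrm I+o(1)$.*

*(b) For fixed $i,j$, uniformly in $k\ne l$, we have $v_{k,i}^*v_{k,j}=\delta_{ij}+o(1)$ and $a_l^*v_{k,j}=o(1)$.*

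*(c) For fixed $J$, uniformly over unit vectors $u$ and sets $T$ with $1\le|T|\le J$,*
$$\|A^*u\|^2\le1+\alpha+2\sqrt\alpha\,\Big(1-\sum_{k\in T}y_k\Big)_+^{1/2}+o(1).$$

*Proof.* (a) By Bernstein's inequality, each inner product deviates by a fixed amount with probability exponentially small in $m$. There are $e^{o(m)}$ of them, so Borel–Cantelli applies. The estimate of $\|x_i\|^2$ follows because $N$ is fixed.

The matrix $ES^*(SS^*)^{-1/2}$ has the law of $\sigma A$, so $\|ASE^*\|=O(\sqrt L)$. Since $n/m\to\infty$, we have $EE^*=\sigma^2(n/m)(\mathrm I+o(1))$. Finally $n/(mL)\to\alpha/N$ and $SS^*/L=\mathrm I+o(1)$. Expanding $XX^*$ gives the claim.

(b) Fix a polynomial $p$ and condition on all columns of $A$ except $a_k$. Outside an event of exponentially small probability, $\|W_k\|\le C$. Then $a_l^*p(W_k)a_k$ is a centered Gaussian with variance $O(1/m)$. Also $a_k^*p(W_k)a_k$ concentrates exponentially about $m^{-1}\mathrm{Tr}\,p(W_k)$. This trace equals $m^{-1}\mathrm{Tr}\,p(AA^*)+O(1/m)$ and tends to $\int p\,d\mu$. Take a union bound, with $p=p_j$ and $p=p_ip_j$.

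(c) The square root of the eigenvalue in (7) is a $\sqrt b$-Lipschitz function of $A$, and its law depends on $T$ only through $|T|$. Gaussian concentration and a union bound make its convergence uniform over the polynomially many sets $T$. Writing $\zeta^2=(1-\sum_Ty_k)_+$, we obtain
$$\|A^*u\|^2\le1+\alpha+(b-1)\zeta^2+\frac\alpha{b-1}+o(1).$$
Let $\varepsilon$ be the reciprocal of a large integer, and take $b-1=\sqrt\alpha/\zeta'$ with $\zeta'\in\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$ and $|\zeta-\zeta'|\le\varepsilon$. Then
$$\zeta^2/\zeta'+\zeta'=2\zeta+(\zeta-\zeta')^2/\zeta'\le2\zeta+\varepsilon.$$
Only finitely many values of $b$ are used for each $\varepsilon$, so letting $\varepsilon\to0$ proves (c). ∎

From now on we work on the event where Lemma 2 holds.

### C. Reduction from Observations to Signals

**Lemma 3.** *Fix $B$. Uniformly over unit vectors $u$ and functions $h:[0,\infty)\to[-B,B]$ which are $B$-Lipschitz,*
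$$\frac1L\sum_ih(\xi_i)x_ix_i^*=\sum_kh(y_k)a_ka_k^*+h(0)\kappa\mathrm I+o(1).$$

*Proof.* By Lemma 2(a) we may assume $h(0)=0$. We first show that, uniformly in $k$,
$$\frac1L\sum_{i\in I_k}x_ix_i^*=a_ka_k^*+o(1). \tag{9}$$
The columns of $X$ indexed by $I_k$ form the matrix $a_ks_k+AS'+E_{I_k}$. Here $s_k$ is a row with $\|s_k\|^2=|I_k|=L(1+o(1))$, and $S'$ contains the other signals. The product of the largest absolute column and row sums bounds $\|S'\|^2$ by $N\max_{l\neq k}|I_k\cap I_l|=o(L)$. For any index set $I$, Gershgorin's theorem gives
$$\|E_I\|^2\le\sigma^2+|I|\,o(1). \tag{10}$$
Hence $\|E_{I_k}\|^2=o(L)$, and (9) follows.

Fix $\eta\in(0,1)$ and let $T=\{k:y_k>\eta^2\}$, so that $|T|\le\|A\|^2/\eta^2$. Call $i$ exceptional if two signals in $T$ are active at $i$, or if $|u^*e_i|>\eta$. There are $o(L)$ indices of the first kind. By (10), there are $O(\eta^{-2})$ of the second kind.

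For every other $i$, the number $|u^*x_i|$ is within $(N+1)\eta$ of $\sqrt{y_k}$ if a signal $k\in T$ is active, and is at most $(N+1)\eta$ if none is. Thus
$$\Big|h(\xi_i)-\sum_{k\in T}h(y_k)\mathbf 1\{i\in I_k\}\Big|\le C\eta.$$
For exceptional $i$, both this difference and $\|x_i\|$ are bounded. Since $\|XX^*\|=O(L)$, (9) gives
$$\frac1L\sum_ih(\xi_i)x_ix_i^*=\sum_{k\in T}h(y_k)a_ka_k^*+O(\eta)+o(1).$$
The terms with $k\notin T$ sum to a matrix of norm at most $B\eta^2\|A\|^2$. Let $m\to\infty$ and then $\eta\to0$. ∎

Let $\omega(t)=1$ for $t\le\sigma^2$ and $\omega(t)=\sigma/\sqrt t$ otherwise. The formula $\beta(y)=\omega(\rho-y)/\omega(\rho)$ extends (5) to a bounded, nondecreasing, Lipschitz function on $[0,\infty)$. For calibrated $\lambda$, Lemma 1(a) and (3) give
$$w_i=\omega(r_i^2)+o(1) \tag{11}$$
uniformly in $i$ and in $r\in[0,\infty)^n$. By Lemmas 2(a) and 3, uniformly in $u$,
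$$\frac1{L\omega(\rho)}\sum_iw_ix_ix_i^*=\sum_k\beta(y_k)a_ka_k^*+\kappa\mathrm I+o(1). \tag{12}$$

### D. Critical Points

Every sequence of unit vectors has a subsequence along which, for each $j$, the $j$th largest overlap converges to a limit $\pi_j$. We call $(\pi_1,\pi_2,\dots)$ a *profile*. By Lemma 2(a), $\sum_j\pi_j\le1$. To prove a uniform statement, it suffices to check it along all such subsequences.

**Lemma 4.** *Let $\beta_m$ be uniformly bounded and uniformly Lipschitz, with $\beta_m(0)=1$. Let $u=u_m$ be unit vectors and $M=\sum_l\beta_m(y_l)a_la_l^*$. Suppose that $\|(M-z)u\|\to0$ for some real $z$. If $y_k\to y>0$ and $\beta_m(y_k)\to b$ for some indices $k=k_m$, then*
$$\alpha\le(1-y)(b-1)^2\qquad\text{and}\qquad z=Z(b).$$

*Proof.* Pass to a subsequence on which $v_{k,j}^*u\to t_j$ for all $j$. Then $|t_0|^2=y$, and Lemma 2(b) gives $\sum_j|t_j|^2\le1$. Write
$$M=W_k+\beta_m(y_k)a_ka_k^*+D,\qquad D=\sum_{l\ne k}(\beta_m(y_l)-1)a_la_l^*.$$
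The coefficients of $D$ depend on $u$, but their absolute values sum to at most $C\|A^*u\|^2=O(1)$. Therefore
$$|v_{k,j}^*Du|\le C\max_{l\ne k}|a_l^*v_{k,j}|\to0.$$
Take the inner product of $(M-z)u$ with $v_{k,j}$ and use (8). In the limit,
$$zt_0=(\alpha+b)t_0+\sqrt\alpha\,t_1,\qquad zt_j=\sqrt\alpha\,t_{j-1}+(1+\alpha)t_j+\sqrt\alpha\,t_{j+1}\quad(j\ge1).$$
The characteristic roots of the second recurrence have product one. A nonzero square-summable solution must therefore be $t_j=t_0\tau^j$, where $0<|\tau|<1$ and $z=1+\alpha+\sqrt\alpha(\tau+1/\tau)$.

The first equation gives $z=\alpha+b+\sqrt\alpha\,\tau$. Hence $b-1=\sqrt\alpha/\tau$ and $z=Z(b)$. Finally, $y/(1-\tau^2)=\sum_j|t_j|^2\le1$, which is the stated inequality. ∎

**Lemma 5.** *For calibrated $\lambda$, every nonzero entry of a profile of critical points satisfies $F(\pi_j)\ge\alpha$. If $\pi_1>1/2$, then $\pi_2=0$ and $F(\pi_1)=\alpha$.*

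*Proof.* By Lemma 1(b) and (12), Lemma 4 applies along a subsequence, with $\beta_m=\beta$ and $z=\lim u^*Mu$. This proves the first assertion. It also shows that each nonzero $\pi_j$ satisfies $\beta(\pi_j)>1+\sqrt\alpha$ and $Z(\beta(\pi_j))=z$. Since $Z\circ\beta$ is strictly increasing in that range, all nonzero entries are equal. Their sum is at most one, so $\pi_1>1/2$ forces $\pi_2=0$.

In that case put $b=\beta(\pi_1)$ and $\zeta=\sqrt{1-\pi_1}$. The terms $(\beta(y_l)-1)y_l$ other than the largest sum to $o(1)$. Lemma 2(c) gives
$$z\le1+\alpha+2\sqrt\alpha\,\zeta+(b-1)(1-\zeta^2)=Z(b)-(b-1)\Big(\zeta-\frac{\sqrt\alpha}{b-1}\Big)^2.$$
As $z=Z(b)$, the square vanishes. This says that $F(\pi_1)=\alpha$. ∎

### E. Values of the Objective

Let $\lambda$ be calibrated. Minimizing $\Phi$ is the same as maximizing
$$\Psi(u)=\frac{2\big(\phi(\llbracket X\rrbracket)-\Phi(u)\big)}{L\omega(\rho)}-\kappa-1-\alpha.$$
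Put $G(y)=\int_0^y(\beta(t)-1)\,dt\ge0$ and $H(y)=G(y)+2\sqrt{\alpha(1-y)}$. On $[0,1]$,
$$G(y)=\big(\sqrt{1+\gamma}-\sqrt{1+\gamma(1-y)}\big)^2/\gamma, \tag{13}$$
and $G(y)/y$ is strictly increasing. The derivative $H'$ has the sign of $F-\alpha$. So for $\alpha<\alpha_c$, the function $H$ decreases on $[0,y_-]$, increases on $[y_-,y_+]$, and decreases on $[y_+,1]$, strictly in each case.

**Lemma 6.** *(a) Uniformly in $u$,*
$$\Psi(u)=\|A^*u\|^2-1-\alpha+\sum_kG(y_k)+o(1).$$

*(b) Along a sequence with profile $\pi$ and $x=\sum_j\pi_j$,*
$$\limsup\Psi(u)\le\sum_jG(\pi_j)+2\sqrt{\alpha(1-x)}\le H(x).$$
*The last inequality is strict if $\pi_2>0$.*

*(c) Fix $y\in(0,1)$ and $\varepsilon>0$. For all large $m$ and every $k$, some unit vector has $|y_k-y|<\varepsilon$ and $\Psi>H(y)-\varepsilon$.*

*Proof.* (a) Integrate the partial derivatives $w_i/2$ along the segment of squared residuals $\|x_i\|^2-t\xi_i$, $0\le t\le1$. By (11) and $\sum_i\xi_i=O(L)$,
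$$\Psi(u)+\kappa+1+\alpha=\frac1L\sum_i\xi_ih(\xi_i)+o(1),\qquad h(y)=\int_0^1\beta(ty)\,dt.$$
Apply Lemma 3 to the quadratic form at $u$, using $h(0)=1$ and $yh(y)=y+G(y)$.

(b) Let $T$ index the $J$ largest overlaps. Since $G(y)\le Cy^2$, we have $\sum_{k\notin T}G(y_k)\le C\|A\|^4/J$. Combine (a) with Lemma 2(c), and let $J\to\infty$. The second inequality and its strictness follow from the monotonicity of $G(y)/y$.

(c) Let $\zeta=\sqrt{1-y}$, and let $u$ be the normalization of $\sum_{j=0}^J\zeta^jv_{k,j}$. Let $m\to\infty$ and then $J\to\infty$. By Lemma 2(b) and (8), uniformly in $k$, we have $y_k\to1-\zeta^2=y$ and
$$u^*W_ku\to\alpha(1-\zeta^2)+(1+\alpha)\zeta^2+2\sqrt\alpha\,\zeta.$$
Hence $\|A^*u\|^2\to1+\alpha+2\sqrt\alpha\,\zeta$. Now use (a) and $G\ge0$. ∎

### F. Proof of Theorem 1

Part (b) follows from Lemma 5, because $F\le\alpha_c<\alpha$.

For (a), note that $y_+$ is the unique maximizer of $H$ on $[y_*,1]$. By Lemma 6(b), for any sequence of unit vectors and indices $k=k_m$,
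$$y_k\ge y_*\ \text{ and }\ \liminf\Psi\ge H(y_+)\quad\Longrightarrow\quad\text{every profile is }(y_+,0,0,\dots). \tag{14}$$
Let $u_k$ maximize $\Psi$ on the compact set $\{u:y_k(u)\ge y_*\}$. Lemma 6(c) gives $\liminf\min_k\Psi(u_k)\ge H(y_+)$, so (14) implies (6). Since $y_+>y_*$, for large $m$ each $u_k$ is interior to its set. It is therefore a local minimizer of $\Phi$. ∎

### G. Proof of Theorem 2

Take local minimizers $u$ and indices $k=k_m$ with $y_k\to y>0$ along a subsequence. It suffices to show that $F(y)\ge\alpha$.

Interpolate $(0,0)$ and the points $(r_i,\psi_i)$ linearly, extend by a constant, and take the maximum with $\min(r,\lambda_0)$. By Lemma 1(a), the resulting function $f_m$ is nondecreasing and 1-Lipschitz. It satisfies $f_m(r_i)=\psi_i$ and $\min(r,\lambda_0)\le f_m(r)\le r$.

Put $\omega_m(t)=f_m(\sqrt t)/\sqrt t$ for $t>0$, and $\omega_m(t)=1$ otherwise. These functions are uniformly bounded and uniformly Lipschitz, and $\omega_m(\rho)$ is bounded away from zero. Let $\beta_m(t)=\omega_m(\rho-t)/\omega_m(\rho)$. Lemma 3 is uniform in $h$, so (12) holds with $\omega_m$ and $\beta_m$.

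Along a further subsequence, Lemma 4 gives
$$\alpha\le(1-y)(b-1)^2,\qquad z=\lim u^*Mu=Z(b),$$
where $b=\lim\beta_m(y_k)$. Monotonicity of $f_m$ gives $0\le b\le\sqrt{\rho/(\rho-y)}=\beta(y)$. The proof is complete if $b>1$. The inequality excludes $b=1$, and $b<1$ would give $z=b-\alpha b/(1-b)<1$. We show that $z\ge1$.

Let $v\perp u$ be a unit vector, and let $r'$ be the residuals at $u\cos t+v\sin t$. Since $\nabla\phi$ is 1-Lipschitz, for small $t$,
$$0\le\phi(r')-\phi(r)\le\tfrac12\sum_iw_i(r_i'^2-r_i^2)+\tfrac12\sum_i(1-w_i)(r_i'-r_i)^2.$$
Write $\widetilde M=\sum_iw_ix_ix_i^*$. As $u$ is an eigenvector of $\widetilde M$, the first sum equals $-\sin^2t\,(v^*\widetilde Mv-u^*\widetilde Mu)$. If $w_i<1$, then $r_i>\lambda_0$, so
$$|r_i'-r_i|\le|r_i'^2-r_i^2|/\lambda_0\le2|t|\sqrt{\xi_i}\,|v^*x_i|/\lambda_0+O(t^2).$$
Letting $t\to0$ with $m$ fixed gives
$$v^*\widetilde Mv-u^*\widetilde Mu\le4\lambda_0^{-2}\sum_i\xi_i|v^*x_i|^2.$$
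Divide by $L\omega_m(\rho)$. By (12), and by Lemma 3 with $h(t)=\min(t,\rho+1)$,
$$v^*Mv-z\le C\sum_ly_l|a_l^*v|^2+o(1).$$

Choose $j$ with $y_j\le\|A\|^2/K$, and let $v$ be the normalization of $(\mathrm I-uu^*)a_j$. Then $\|v-a_j\|\to0$, and the right side tends to zero by Lemma 2(a). On the other hand, $v^*Mv\ge\beta_m(y_j)|a_j^*v|^2\to1$. Hence $z\ge1$. ∎

### H. Proof of Theorem 3

By Lemma 6(c) and continuity of $H$, we have $\liminf\max_u\Psi\ge\max_{[0,1]}H$. By Lemma 6(b), every profile of global minimizers is $(x,0,0,\dots)$, where $x$ maximizes $H$.

Write $\zeta=\sqrt{1-y}$, $R_0=\sqrt{1+\gamma}$, and $R=\sqrt{1+\gamma\zeta^2}$. By (13), for $y>0$ the difference $H(y)-H(0)$ has the sign of $\Gamma(\zeta)-\sqrt\alpha$, where
$$\Gamma(\zeta)=\frac{(R_0-R)^2}{2\gamma(1-\zeta)}.$$
We have $\Gamma'(0)>0$ and $\Gamma(1^-)=0$, so the maximum of $\Gamma$ is interior. Using $R_0^2-R^2=\gamma(1-\zeta^2)$, the equation $\Gamma'=0$ reduces to $2\zeta R_0=(1-\zeta)R$.

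Substitute $\sqrt\gamma=\tan\vartheta$ and $\sqrt\gamma\,\zeta=\tan\chi$, with $0<\chi<\vartheta$. The equation becomes $\sin2\chi=\sin(\vartheta-\chi)$, so $\chi=\vartheta/3$. At this point
$$R_0-R=\frac{4\sin^2\chi}{\cos\vartheta},\qquad\gamma(1-\zeta)=\frac{2\sin\vartheta\sin\chi}{\cos^2\vartheta}.$$
Hence $\max\Gamma=4\sin^3\chi/\sin\vartheta=\sqrt{\alpha_g}$.

If $\alpha>\alpha_g$, the unique maximizer of $H$ is $0$. If $\alpha<\alpha_g$, then $H$ exceeds $H(0)$ somewhere. This forces $\alpha<\alpha_c$, and the unique maximizer is $y_+$. ∎

### I. Proof of Theorem 4

(a) By (14), there is $\varepsilon>0$ such that, for large $m$ and all $k$, we have $\Psi\le H(y_+)-\varepsilon$ on $\{y_k=y_*\}$. Let
$$B_k=\{u:y_k(u)>y_*,\ \Psi(u)>H(y_+)-\varepsilon\}.$$
This set is open, and it is nonempty by Lemma 6(c). By Lemma 1(c), AltMin cannot leave it, and its limit points are critical with $y_k\ge y_*$. Since $y_*>\max(1/2,y_-)$, Lemma 5 gives (6).

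(b) Put $\zeta=(1-\sqrt\alpha)/2$. As $\gamma\to\infty$, we have $F(1-\zeta^2)\to(1-\zeta)^2>\alpha$, and $G(y)\to(1-\sqrt{1-y})^2$ uniformly on $[0,1]$. So for large $\gamma$ we have $\alpha<\alpha_c$ and $1-\zeta^2>\max(1/2,y_-)$.

By Lemma 6(b), uniformly on the sets $\{y_k=1-\zeta^2\}$,
$$\Psi\le G(1-\zeta^2)+G(\zeta^2)+2\sqrt\alpha\,\zeta+o(1).$$
As $\gamma\to\infty$, the constant on the right tends to a limit no larger than
$$(1-\zeta)^2+\zeta^4+2\sqrt\alpha\,\zeta=1-3\zeta^2+\zeta^4<1.$$

The initial vector $u=x_i/\|x_i\|$ has $y_k=y_0+o(1)$, where $y_0=\gamma/(1+\gamma)$. It is independent of the other response vectors, so $2m\sum_{l\ne k}y_l\sim\chi^2_{2(K-1)}$. A union bound gives $\sum_{l\ne k}y_l\to\alpha$ uniformly in $i$. By Lemma 6(a),
$$\Psi(u)\ge G(y_0)+y_0-1-o(1),$$
and $G(y_0)+y_0-1\to1$ as $\gamma\to\infty$.

For large fixed $\gamma$, the initial vector therefore has $y_k>1-\zeta^2$, and a larger value of $\Psi$ than any point with $y_k=1-\zeta^2$. Lemma 1(c) keeps all iterates in $\{y_k>1-\zeta^2\}$, and Lemma 5 gives (6).

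(c) The first iterate is a leading eigenvector of $XX^*$. By Lemma 2(a), it has $\|A^*u\|^2\to(1+\sqrt\alpha)^2$. Lemma 2(c) then gives $\max_ky_k\to0$, and Lemma 6(a) gives $\Psi(u)\ge2\sqrt\alpha-o(1)$.

Fix $\eta\in(0,1)$ with $\beta(\eta)-1<\sqrt\alpha$. A profile with $\pi_1=\eta$ has $x\ge\eta$ and $\sum_jG(\pi_j)\le(\beta(\eta)-1)x$. Since $\sqrt{1-x}\le1-x/2$, Lemma 6(b) gives
$$\Psi\le2\sqrt\alpha-\big(\sqrt\alpha+1-\beta(\eta)\big)\eta+o(1)$$
uniformly on $\{\max_ky_k=\eta\}$. By Lemma 1(c), for large $m$ the iterates never cross this set. As $\eta$ can be arbitrarily small, the result follows. ∎

### J. Proof of Corollary 1

The derivative of $\ell(r)$ with respect to $r^2$ is $\omega(r^2)^2/2$. Thus Lemma 1(b), (11), and (12) hold with $\omega^2$ and $\beta^2$ in place of $\omega$ and $\beta$. Lemmas 5 and 6 used only that the weight ratio is bounded, Lipschitz, nondecreasing, equal to one at zero, and strictly increasing on $[0,1]$. The function $\beta^2$ has these properties. The proof of Theorem 1 also used that $F$ is unimodal.

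With $v=1-y$, the new function is
$$F=\frac{\gamma^2v(1-v)^2}{(1+\gamma v)^2},\qquad v\,\frac{d\log F}{dv}=1-\frac{2v}{1-v}-\frac{2\gamma v}{1+\gamma v}.$$
The last expression decreases strictly from $1$ to $-\infty$, so $F$ is unimodal and the proof of Theorem 1 applies. Taking $v=1/\gamma$ gives the lower bound on $\alpha_{\log}$. The inequality $(1+\gamma v)^2\ge4\gamma v$ gives the upper bound. ∎
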